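# Faster Generalization with Slower Workers: Asynchronous SGD Beyond Balanced Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous stochastic gradient descent (ASGD) lets workers contribute at unequal rates, and its known generalization guarantees are strongest when the rates are equal. We ask whether balanced participation is really best, and show that it is not, even for i.i.d. data. For convex Lipschitz losses with Hölder continuous gradients, we determine the worst-case excess risk of pipelined random ASGD, up to logarithmic factors, for every participation vector. The cost of delay is governed by the *missing mass*, the probability that the next update uses a new example. We deduce the exact order of the number of updates needed to reach the minimax rate, both under balanced participation and under the best participation vector. The two can differ by a polynomial factor. The effect survives the long delays of real stragglers. For a polynomial range of worker counts, slowing down half of the workers makes vanilla ASGD attain the minimax rate polynomially earlier in wall-clock time.

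## 1. Introduction

In ASGD, a server applies each stochastic gradient when it arrives, although the model may have changed since the gradient was requested (Agarwal & Duchi, 2011). If each of $m$ workers stores its own $n$ examples, the arrival order determines both how stale the gradients are and how often each of the $N=mn$ examples is used.

Xie & Lei (2026) analyzed generalization in this setting in terms of *worker participation*, the largest number of updates made by one worker. Their bounds attain the minimax rate $N^{-1/2}$ when participation is balanced, and they weaken as it becomes uneven. For non-smooth losses, they also weaken as the delays grow. A straggler therefore appears to do two kinds of harm.

These results are upper bounds, and they leave a basic question open: **is balanced participation optimal, or can ASGD learn sooner if some workers are made slower?** A slow worker has one asset that these bounds do not record. It still holds unused examples after the others have exhausted theirs. We show that this can outweigh both kinds of harm. Our contributions are as follows.

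- We determine the worst-case excess risk of random ASGD with participation vector $p$, pipeline depth $\tau$, step size $\eta$ and $T$ updates. For $\alpha$-Hölder gradients, up to logarithms and truncation at one, it equals
$$\frac1{\eta T}+\eta+\frac{\eta T\|p\|^2}{n}+(\eta\tau)^{\frac{1+\alpha}{1-\alpha}}\min\Big\{\frac1{\sum_jp_j(1-p_j/n)^T},\ \Big(\frac T\tau\Big)^{\frac{1+\alpha}2}\Big\}.$$
- We find, up to constants, the number of updates needed for the rate $N^{-1/2}$ under balanced participation and under the best $p$. The best $p$ treats statistically identical workers unequally.
- We prove that vanilla ASGD with half of its workers slowed down can beat the full-speed system by a polynomial factor in wall-clock time, whatever constant step size and stopping time the latter uses.

*Table 1.* Updates needed for excess risk $O(N^{-1/2})$ when $m\asymp N^\zeta$ and $\frac{\alpha}{1+\alpha}<\zeta<\frac{2\alpha}{(1+\alpha)^2}$. Every row keeps $m$ jobs in flight. The first row does not need Lipschitz losses.

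| Reference | Participation | Updates | $\alpha=\frac13,\ \zeta=0.3$ |
|---|---|---|---|
| Xie & Lei (2026) | Balanced | $O(mN^{\max\{1,\frac{2-\alpha}{1+\alpha}\}})$ | $N^{1.55}$ |
| Cor. 4.6 | Balanced | $\Theta(mN^{2/(1+\alpha)^2})$ | $N^{1.425}$ |
| Thm. 5.1 | Half slowed down | $O(m^{1+1/\alpha})$ | $N^{1.2}$ |
| Cor. 4.6 | Best $p$ | $\Theta(m^{\frac{1+\alpha}{2\alpha}}\sqrt N)$ | $N^{1.1}$ |

## 2. Related Work

### 2.1. Asynchronous SGD

Mishchenko et al. (2022) and Koloskova et al. (2022) proved convergence under arbitrary delays, and the latter introduced random job assignment. More recent work counters unequal speeds by rescaling (Mahran et al., 2026) or clipping (Erickson & Johansson, 2026). These analyses use a stochastic gradient oracle, for which a worker cannot run out of new data. We are not aware of an earlier result in which slower workers reduce the time needed to generalize.

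### 2.2. Stability and Generalization

The stability of SGD was established by Hardt et al. (2016) for smooth losses, by Bassily et al. (2020) for Lipschitz losses, and by Lei & Ying (2020) for Hölder gradients. Xie & Lei (2026) treat ASGD on partitioned data. Their use of co-coercivity to cancel delay terms underlies our Lemma A.1.

Two results on sequential SGD are also close to ours. Koren et al. (2022) used the chance of drawing a new example to show that sampling with replacement attains the optimal rate in one epoch. Vansover-Hager et al. (2025) proved a lower bound of order $\min\{1,\eta\sqrt T+1/(\eta T)\}$ once all examples have been seen. Our lower bound borrows their device of recording past examples in the iterate. It also uses a penalty that the training data cannot see, as in Shalev-Shwartz et al. (2010) and Amir et al. (2021). The earlier constructions steer the iterate with discontinuous subgradients, whereas ours uses a differentiable chain driven by delay.

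## 3. Preliminaries

Worker $j\in[m]$ holds examples $z_{1,j},\dots,z_{n,j}$. All examples are drawn independently from $\mathcal D$, and $S$ denotes their collection. Let $F(w)=\mathbb E_zf(w;z)$, let $w^*$ minimize $F$, and put $\phi(w)=F(w)-F(w^*)$. Fix $\alpha\in[0,1)$ and write
$$\beta=\frac{1+\alpha}{1-\alpha}.$$
Norms are Euclidean. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $\alpha$.

**Definition 3.1.** The class $\mathcal P_\alpha$ consists of all problems, in any finite dimension, with $\|w_1-w^*\|\le1$ and with every $f(\cdot;z)$ non-negative, convex, differentiable and $1$-Lipschitz, satisfying
$$\|\nabla f(w;z)-\nabla f(w';z)\|\le\|w-w'\|^\alpha.$$

### 3.1. Asynchronous SGD

Update $t$ comes from worker $m_t$, uses the example with index $\ell_t=(i_t,m_t)$, and *reads* the model at time $r_t\in[1,t]$:
$$w_{t+1}=w_t-\eta\nabla f(w_{r_t};z_{\ell_t}),\qquad A(S)=\frac1T\sum_{t=1}^Tw_{r_t}.$$
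The *schedule* $(\ell_t,r_t)_{t\le T}$ is independent of $S$. Update $t$ is *fresh* if $\ell_t\notin\{\ell_1,\dots,\ell_{t-1}\}$. We study
$$\mathcal E=\sup_{\mathcal P_\alpha}\mathbb E\,\phi(A(S)).$$
We consider two schemes. In both, the $i_t$ are drawn independently and uniformly from $[n]$.

- In **vanilla ASGD**, the arrival order is given and $r_t=t'+1$, where $t'$ is the previous update of worker $m_t$, or $0$ if there is none. Equally fast workers produce the *cyclic order*.
- In **random ASGD with participation vector $p$**, the $m_t$ are i.i.d. with law $p$, and the read times are independent of the indices. Uniform $p$ corresponds to the assignment rule of Koloskova et al. (2022).

A schedule is *pipelined with depth $\tau$* if $r_t=\max\{1,t-\tau+1\}$, so that $\tau$ jobs are in flight and are applied in the order issued. The cyclic order is pipelined with depth $m$. We consider pipelined runs with $T\ge8\tau$.

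### 3.2. Smoothing and Overlapping Updates

**Lemma 3.2** (Smoothing). *Let $f=f(\cdot;z)$ be as in Definition 3.1 and let $\lambda>0$. There is a convex, $1$-Lipschitz, $(1/\lambda)$-smooth function $f_\lambda$ such that, for all $x,w$ and $u=\nabla f_\lambda(x)$,*
$$\langle u,x-w\rangle\ge f(x)-f(w)+\tfrac\lambda2\|u-\nabla f(w)\|^2-\lambda^\beta,\tag{3.1}$$
$$\langle u-\nabla f(w),x-w\rangle\ge\tfrac\lambda2\|u-\nabla f(w)\|^2-\lambda^\beta.\tag{3.2}$$

**Definition 3.3.** Write $k\sim t$ if the intervals $[r_k,k]$ and $[r_t,t]$ intersect. Positive numbers $(\lambda_t)$ are *admissible* if, for all non-negative $(c_t)$,
$$\eta\sum_{k\sim t}c_kc_t\le\frac14\sum_t\lambda_tc_t^2,$$
where the left sum runs over ordered pairs, including $k=t$. We then set
$$\kappa_t=1+\sum_{k:\,k\sim t}\frac\eta{\lambda_k},\qquad\Gamma=\sum_{k,t}\kappa_k\mathbb I_{[\ell_k=\ell_t]},\qquad\Lambda=\sum_t\lambda_t^\beta.$$

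## 4. Generalization under Arbitrary Participation

We first compare ASGD with a stable auxiliary sequence, and then derive matching upper and lower bounds on the excess risk. Proofs are given in Appendices B–D.

### 4.1. Stability Analysis

Given a set $B$ of fresh updates, the auxiliary sequence smooths the losses and skips the updates in $B$:
$$x_1=w_1,\qquad x_{t+1}=x_t-\eta\,\mathbb I_{[t\notin B]}\nabla f_{\lambda_t}(x_{r_t};z_{\ell_t}).$$

**Theorem 4.1** (Comparison with a stable sequence). *Fix a problem in $\mathcal P_\alpha$, any deterministic schedule, admissible $(\lambda_t)$, and a set $B$ of fresh updates. Then*
$$\sum_{t\notin B}\mathbb E_S\phi(x_{r_t})\le\frac1{2\eta}+9\eta\Gamma+\Lambda,\tag{4.1}$$
$$\sum_{t\in B}\mathbb E_S\phi(w_{r_t})\le2\sum_{t\in B}\mathbb E_S\phi(x_{r_t})+2\Lambda+4\eta\sum_{t\in B}\kappa_t.\tag{4.2}$$
*If $B=\emptyset$, then for every $t$,*
$$\phi(w_t)\le2\phi(x_t)+3(2\eta\Lambda)^{\frac{1+\alpha}2}.\tag{4.3}$$

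*Remark* 4.2 (Novelty). Only the auxiliary sequence has to be stable. Non-smoothness adds at most $2\eta\Lambda$ to $\|w_t-x_t\|^2$ over the whole run. A skipped fresh update reduces this distance in expectation whenever $w$ has much larger population risk than $x$, which gives (4.2). After dividing by $|B|$, only $\Lambda$ is magnified by the scarcity of fresh data. The optimization error and the sampling noise are not.

### 4.2. Excess Risk Analysis

Define the expected missing mass (Good, 1953) and two rates by
$$\mu_t=\sum_{j=1}^mp_j\Big(1-\frac{p_j}n\Big)^t,\qquad\mathcal R_0=\frac1{\eta T}+\eta+\frac{\eta T\|p\|^2}n,$$
$$\mathcal R=\mathcal R_0+(\eta\tau)^\beta\min\Big\{\frac1{\mu_T},\Big(\frac T\tau\Big)^{\frac{1+\alpha}2}\Big\}.$$

**Theorem 4.3** (Upper bound). *Random ASGD with any $p$ and with $t-r_t<\tau\le T$ satisfies $\mathcal E\lesssim\mathcal R$. The cyclic order satisfies the same bound with uniform $p$, $\tau=m$, and $1/\mu_T$ replaced by $\infty$.*

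**Theorem 4.4** (Lower bound). *Consider a pipelined schedule of depth $\tau$, with any law for the indices.*

*(a) We have*
$$\mathcal E\gtrsim\min\Big\{1,\ \frac1{\eta T}+\frac\eta T\sum_{k,t\le T/2}\mathbb P(\ell_k=\ell_t)\Big\}.$$

*(b) Let $\epsilon\in(0,\frac12]$ and $T_0=\lfloor(1-\epsilon)T\rfloor$. Suppose that $\nu\in(0,1]$ satisfies $\mathbb P(\ell_t\notin\{\ell_1,\dots,\ell_{T_0}\})\le\nu$ for all $t>T_0$. If $\epsilon T\ge C_\alpha\tau\ln T$ for a sufficiently large constant $C_\alpha$, then*
$$\mathcal E\gtrsim\epsilon^3\min\Big\{1,\ \frac{(\eta\tau)^\beta}\nu,\ (\eta\tau)^\beta\Big(\frac T\tau\Big)^{\frac{1+\alpha}2}\Big\}.$$

**Corollary 4.5** (Excess risk for every participation vector). *For pipelined random ASGD with $T\ge C_\alpha\tau\ln^2T$, every $p$ and every $\eta>0$,*
$$\frac{\min\{1,\mathcal R\}}{\ln^3T}\lesssim\mathcal E\lesssim\mathcal R.$$

Now let $N\to\infty$. A family of schemes has *iteration complexity* $T^\star$ if some member attains $\mathcal E=O(N^{-1/2})$ with $T=O(T^\star)$ and some step size, while every member and step size attaining this rate needs $T=\Omega(T^\star)$. In such statements, constants may also depend on those in the hypotheses.

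**Corollary 4.6** (Iteration complexity). *Let $\alpha\in(0,1)$, let $m\asymp N^\zeta$ be even with $\zeta\in(0,1)$, and consider pipelines of depth $m$. Put*
$$T_1=m^{\frac{1+\alpha}{2\alpha}}\sqrt N,\qquad T_2=mN^{\frac2{(1+\alpha)^2}}.$$

- *(Few workers). If $\zeta\le\frac\alpha{1+\alpha}$, random ASGD has iteration complexity $N$, attained by uniform $p$.*
- *(Balanced participation). If $\zeta>\frac\alpha{1+\alpha}$, both uniform $p$ and the cyclic order have iteration complexity $T_2$.*
- *(Best participation). If $\zeta>\frac\alpha{1+\alpha}$, the family of all $p$ has iteration complexity $\min\{T_1,T_2\}$. The value $T_1$ is attained by giving half of the workers probability $n/T$ each and sharing the remainder equally among the others.*

*Remark* 4.7 (Comparison). Balanced participation is polynomially suboptimal exactly when
$$\frac\alpha{1+\alpha}<\zeta<\frac{\alpha(3+\alpha)}{(1+\alpha)^2}.$$
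At the left endpoint, its complexity exponent jumps from $1$ to $1+\frac{1-\alpha}{(1+\alpha)^2}$, while the exponent for the best $p$ is continuous. On $\mathcal P_\alpha$, the count $T_2$ also improves Theorem 5.4 of Xie & Lei (2026) for every $\alpha\in(0,1)$.

The corollary holds the staleness fixed. If the server may instead reduce the depth to $\tau\lesssim N^{\alpha/(1+\alpha)}$, Theorem 4.3 gives $T\asymp N$ with uniform $p$. In particular, the gain has no counterpart for sequential SGD.

## 5. Extension to Stragglers

In vanilla ASGD, a worker that participates rarely also returns very stale gradients. We show that it can still help.

Call half of the workers *fast* and the others *slow*. For an integer $K\ge2$, the *two-speed order* gives every $K$-th update to the next slow worker and all other updates to the next fast worker, cycling within each group. This order arises when fast workers take one time unit per gradient and slow workers take $K-1$ units, with staggered first arrivals. The case $K=2$ is the cyclic order.

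**Theorem 5.1** (Excess risk: two speeds). *Let $\alpha\in(0,1)$ and let $4\le m\le n$ be even. With $T=KN/4$ and $\eta=1/(K\sqrt N)$, vanilla ASGD under the two-speed order satisfies*
$$\mathcal E\lesssim\frac1{\sqrt N}\bigg(1+\Big(\frac{m^{1+1/\alpha}}{KN}\Big)^{\frac\alpha{1-\alpha}}\bigg).$$

For every $K$, these $T$ updates take time of order $T/m$. Choosing $K=\lceil m^{1+1/\alpha}/N\rceil$ and comparing with Corollary 4.6 answers our question.

**Corollary 5.2** (Slower workers, faster learning). *Let $m,n$ be even and $m\asymp N^\zeta$, where $\frac\alpha{1+\alpha}<\zeta<\frac{2\alpha}{(1+\alpha)^2}$. If every worker takes one time unit per gradient, vanilla ASGD needs time $\Omega(N^{2/(1+\alpha)^2})$ to attain $\mathcal E=O(N^{-1/2})$. If half of the workers are slowed down by a factor of order $m^{1+1/\alpha}/N$, time $O(N^{\zeta/\alpha})$ suffices, which is polynomially smaller.*

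*Remark* 5.3 (Illustration). The slowed system still has $m$ jobs in flight. Its throughput is lower, its participation is less balanced, and its maximum delay is polynomially larger. Its advantage is that a fraction of order $1/K$ of its updates remains fresh until the end of the run.

## 6. Conclusion

Participation affects the generalization of ASGD through $\|p\|^2$, which favors balance, and through the missing mass, which can favor imbalance. With Hölder gradients and many workers, the second effect can dominate by a polynomial factor.

Our comparisons concern worst-case risk, and the hard instance depends on $(\eta,T,\tau)$ and has exponential dimension. We have not shown that the exponent in Theorem 5.1 is optimal. Finding the best worker speeds and removing the Lipschitz assumption from the upper bounds remain open.

## References

- Agarwal, A. and Duchi, J. Distributed delayed stochastic optimization. NeurIPS, 2011.
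- Amir, I., Koren, T., and Livni, R. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018.
- Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
- Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.
- Erickson, S. and Johansson, M. Clipping makes distributed and federated asynchronous SGD robust to stragglers. arXiv:2606.13287, 2026.
- Good, I. J. The population frequencies of species and the estimation of population parameters. Biometrika, 1953.
- Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
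- Koloskova, A., Stich, S., and Jaggi, M. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. NeurIPS, 2022.
- Koren, T., Livni, R., Mansour, Y., and Sherman, U. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.
- Lei, Y. and Ying, Y. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
- Mahran, A., Maranjyan, A., and Richtárik, P. Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.
- Mishchenko, K., Bach, F., Even, M., and Woodworth, B. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS, 2022.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. JMLR, 2010.
- Vansover-Hager, S., Koren, T., and Livni, R. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
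- Xie, Y. and Lei, Y. Sharper generalization guarantees for asynchronous SGD: Beyond Lipschitzness, smoothness and data homogeneity. ICML, 2026.

## Appendix Overview

Appendix A contains the basic inequalities. Appendices B and C prove the upper and lower bounds, Appendix D proves the corollaries of Section 4, and Appendix E treats stragglers.

## A. Basic Inequalities

Hölder continuity and Young's inequality give, as in Devolder et al. (2014),
$$f(y)\le f(w)+\langle\nabla f(w),y-w\rangle+\frac{\|y-w\|^2}{2\lambda}+\lambda^\beta\qquad(\lambda>0).\tag{A.1}$$
The same holds for $F$. Taking $y=w-\lambda\nabla F(w)$ yields
$$\tfrac\lambda2\|\nabla F(w)\|^2\le\phi(w)+\lambda^\beta.\tag{A.2}$$
These two inequalities imply $\phi(w)\le2\phi(x)+2\lambda^\beta+\|w-x\|^2/\lambda$. With $\lambda=\|w-x\|^{1-\alpha}$, we obtain
$$\phi(w)\le2\phi(x)+3\|w-x\|^{1+\alpha}.\tag{A.3}$$

**Lemma A.1** (Energy inequality). *Fix a schedule and admissible $(\lambda_t)$. Let $d_{t+1}=d_t-\eta(a_t+\xi_t)$, where $d_1$ is fixed, $a_t$ and $\xi_t$ are bounded random vectors, and $|\mathbb E\langle\xi_k,\xi_t\rangle|\le v_{kt}$. Put*
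$$D_t=2\langle a_t+\xi_t,d_{r_t}\rangle-\tfrac{\lambda_t}2\|a_t\|^2.$$
*Then, for every $U\le T$,*
$$\frac{\mathbb E\|d_{U+1}\|^2}\eta+\sum_{t\le U}\mathbb ED_t\le\frac{\|d_1\|^2}\eta+4\eta\sum_{k,t}\kappa_kv_{kt}.$$

*Proof.* Restrict all indices to $[U]$ and let $b_t=a_t+\xi_t$. Expand $\|d_{t+1}\|^2$, substitute $d_t=d_{r_t}-\eta\sum_{r_t\le k<t}b_k$, and sum over $t$. This gives
$$\frac{\|d_{U+1}\|^2-\|d_1\|^2}\eta+2\sum_t\langle b_t,d_{r_t}\rangle=\eta\sum_{k\sim t}\langle b_k,b_t\rangle.$$
Let $\Xi_t=\sum_{k:\,k\sim t}\xi_k$. By admissibility and $2\eta\langle a_t,\Xi_t\rangle\le\frac{\lambda_t}4\|a_t\|^2+\frac{4\eta^2}{\lambda_t}\|\Xi_t\|^2$, the right side is at most
$$\sum_t\frac{\lambda_t}2\|a_t\|^2+\sum_t\frac{4\eta^2}{\lambda_t}\|\Xi_t\|^2+\eta\sum_{k\sim t}\langle\xi_k,\xi_t\rangle.$$
The last two sums have expectations at most $4\eta\sum_{k,t}(\kappa_k-1)v_{kt}$ and $\eta\sum_{k,t}v_{kt}$, respectively. ∎

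**Lemma A.2** (Truncation). *Let $\varphi\ge0$ be convex and $L$-smooth, and define $\varphi^{[G]}(w)=\inf_y\{\varphi(y)+G\|w-y\|\}$. This function is non-negative, convex, $L$-smooth and $G$-Lipschitz. It has the same value and gradient as $\varphi$ wherever $\|\nabla\varphi\|\le G$. Moreover, the gradient of any $L$-smooth, $G$-Lipschitz function has $\alpha$-Hölder constant at most $L^\alpha(2G)^{1-\alpha}$.*

*Proof.* The conjugate of $\varphi^{[G]}$ is $\varphi^*$ restricted to the ball of radius $G$, which remains $(1/L)$-strongly convex. If $\|\nabla\varphi(w)\|\le G$, convexity shows that $y=w$ attains the infimum. The gradients then agree because $\varphi^{[G]}\le\varphi$. Finally, $\min\{Ls,2G\}\le(Ls)^\alpha(2G)^{1-\alpha}$. ∎

### A.1. Proof of Lemma 3.2

We use a dual form of the convex envelope construction of Azagra et al. (2018). Define
$$H(u)=\sup_w\Big\{\langle u,w\rangle-f(w)+\tfrac\lambda2\|u-\nabla f(w)\|^2\Big\},\qquad f_\lambda=H^*.$$
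Clearly $H\ge f^*$. Inserting $y=w+\lambda(u-\nabla f(w))$ into $f^*(u)\ge\langle u,y\rangle-f(y)$ and using (A.1) gives $H\le f^*+\lambda^\beta$. Thus $H$ is proper, closed and $\lambda$-strongly convex, and its domain lies in the unit ball. It follows that $f_\lambda$ is $(1/\lambda)$-smooth and $1$-Lipschitz, with $f_\lambda\ge f-\lambda^\beta$.

For $u=\nabla f_\lambda(x)$ we have $\langle u,x\rangle-f_\lambda(x)=H(u)$, so the definition of $H$ gives (3.1). Adding $f(x)-f(w)\ge\langle\nabla f(w),x-w\rangle$ gives (3.2). ∎

## B. Upper Bounds

### B.1. Proof of Theorem 4.1

Write $g_t=\nabla f(w_{r_t};z_{\ell_t})$ and $u_t=\mathbb I_{[t\notin B]}\nabla f_{\lambda_t}(x_{r_t};z_{\ell_t})$. We apply Lemma A.1 three times.

**First, we prove stability.** Replace the example with index $\ell$ by an independent copy, obtaining $x'_t$ and $u'_t$. Fix both datasets and put
$$d_t=x_t-x'_t,\qquad\Delta=\max_t\|d_t\|,\qquad\Gamma_\ell=\sum_{t:\ell_t=\ell}\kappa_t.$$
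For $\ell_t\ne\ell$, take $a_t=u_t-u'_t$ and $\xi_t=0$. Co-coercivity gives $D_t\ge0$. For $\ell_t=\ell$, take $a_t=0$ and $\xi_t=u_t-u'_t$. Then $\|\xi_t\|\le2$ and $D_t\ge-4\Delta$. There are at most $\Gamma_\ell$ such updates, so
$$\Delta^2\le4\eta\Gamma_\ell\Delta+16\eta^2\Gamma_\ell^2.$$
Hence $\Delta\le7\eta\Gamma_\ell$. The sequence $x'$ has the law of $x$ and is independent of $z_\ell$. Taking $\ell=\ell_t$ and using the Lipschitz property, we get
$$\mathbb E\phi(x_{r_t})\le\mathbb E\big[f(x_{r_t};z_{\ell_t})-f(w^*;z_{\ell_t})\big]+7\eta\Gamma_{\ell_t}.\tag{B.1}$$

**Second, we bound the optimization error.** Take $d_t=x_t-w^*$, $\xi_t=\mathbb I_{[t\notin B]}\nabla f(w^*;z_{\ell_t})$ and $a_t=u_t-\xi_t$. Since $\nabla F(w^*)=0$, we may use $v_{kt}=\mathbb I_{[\ell_k=\ell_t]}$. By (3.1),
$$\sum_{t\notin B}\mathbb E\big[f(x_{r_t};z_{\ell_t})-f(w^*;z_{\ell_t})\big]\le\frac1{2\eta}+2\eta\Gamma+\Lambda.$$
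Together with (B.1) and $\sum_t\Gamma_{\ell_t}=\Gamma$, this proves (4.1).

**Third, we compare the sequences.** Take $d_t=w_t-x_t$. For $t\notin B$, let $a_t=g_t-u_t$ and $\xi_t=0$. By (3.2), $D_t\ge-2\lambda_t^\beta$.

For $t\in B$, let $a_t=\nabla F(w_{r_t})$ and $\xi_t=g_t-a_t$. The vectors $w_{r_t}$, $x_{r_t}$ and $\xi_1,\dots,\xi_{t-1}$ depend only on earlier examples, so they are independent of $z_{\ell_t}$. We may therefore use $v_{kt}=\mathbb I_{[k=t\in B]}$, and $\mathbb E\langle\xi_t,d_{r_t}\rangle=0$. Convexity and (A.2) give
$$\mathbb ED_t\ge\mathbb E\phi(w_{r_t})-2\mathbb E\phi(x_{r_t})-\lambda_t^\beta.$$
Lemma A.1 now proves (4.2). If $B=\emptyset$, the same argument for fixed $S$ gives $\|w_t-x_t\|^2\le2\eta\Lambda$, and (A.3) proves (4.3). ∎

### B.2. Proof of Theorem 4.3

Condition on the read times. Each update overlaps at most $2\tau-1$ updates, so $\lambda_t=8\eta\tau$ is admissible and $\kappa_t\le5/4$. Put $\delta=(\eta\tau)^\beta$ and $R=(T/\tau)^{(1+\alpha)/2}\ge1$. For both schemes,
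$$\Lambda\asymp T\delta,\qquad(\eta\Lambda)^{\frac{1+\alpha}2}\asymp\delta R,\qquad\mathbb E\Gamma\lesssim T+T^2\|p\|^2/n.$$
Conditionally on the indices, (4.1) and (4.3) with $B=\emptyset$ give
$$\frac1T\sum_t\mathbb E_S\phi(w_{r_t})\lesssim\frac1{\eta T}+\frac{\eta\Gamma}T+\delta R.\tag{B.2}$$
By convexity, $\mathcal E\lesssim\mathcal R_0+\delta R$. It remains to treat random ASGD when $\mu:=\mu_T\ge1/R$.

**We select fresh updates at a constant rate.** Let $\pi_{(i,j)}=p_j/n$, and let $V_t$ be the $\pi$-mass of the indices not used before update $t$. If $t$ is fresh and $V_t\ge\mu/2$, put it in $B$ with probability $\mu/(2V_t)$, using a new coin. The set $B$ is independent of $S$, so Theorem 4.1 applies conditionally on the indices and coins.

The dataset and the earlier indices and coins determine $w_{r_t}$ and $x_{r_t}$. Given these, $t\in B$ has probability $\frac\mu2\mathbb I_{[V_t\ge\mu/2]}\le\frac12$. Hence (4.1) gives $\frac1T\sum_t\mathbb E\phi(x_{r_t})\lesssim\mathcal R_0+\delta$. Taking expectations in (4.2) and dividing by $\mu T/2$, we obtain
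$$\frac1T\sum_t\mathbb E\big[\mathbb I_{[V_t\ge\mu/2]}\phi(w_{r_t})\big]\lesssim\mathcal R_0+\frac\delta\mu.\tag{B.3}$$

**We then remove the indicators.** They all equal one unless $V_{T+1}<\mu/2$. We have $\mathbb EV_{T+1}=\mu$, and the events that two distinct indices are unused are negatively correlated. Splitting the following sum at $\pi_\ell=s:=\ln(e/\mu)/T$ gives
$$\operatorname{Var}V_{T+1}\le\sum_\ell\pi_\ell^2(1-\pi_\ell)^T\le s\mu+se^{-sT}\le2s\mu.$$
Since $1/\mu\le T$, Chebyshev's inequality yields $\mathbb P(V_{T+1}<\mu/2)\le8\ln(eT)/(T\mu)$. By (B.2), this event contributes at most a constant times
$$\mathcal R_0+\frac\delta\mu\cdot\frac{R\ln(eT)}T\lesssim\mathcal R_0+\frac\delta\mu,$$
where we used $R\le T^{(1+\alpha)/2}$ and $\alpha<1$. Adding (B.3) finishes the proof. ∎

## C. Lower Bounds

### C.1. Proof of Theorem 4.4(a)

Work in one dimension, with $z$ uniform on $\{\pm1\}$ and $w_1=1$. Let $\rho=1/(4+4\eta T)$, and let $\varphi$ be an even function whose derivative is $\rho w$ clipped to $[-\frac12,\frac12]$. For a suitable value of $\varphi(0)$, the loss $\varphi(w)+zw/4$ defines a problem in $\mathcal P_\alpha$ with $w^*=0$.

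Since $|w_t|\le1+\eta T$, clipping never occurs, and $w_{t+1}=w_t-\eta\rho w_{r_t}-\eta z_{\ell_t}/4$. Therefore
$$w_t=c_{t,0}-\frac\eta4\sum_{k<t}c_{t,k}z_{\ell_k},$$
where $c_{t,k}=0$ for $t\le k$, $c_{k+1,k}=1$, and $c_{t+1,k}=c_{t,k}-\eta\rho c_{r_t,k}$ for $t>k$. As $\eta\rho T\le\frac14$, induction gives $c_{t,k}\in[\frac34,1]$ for $t>k$.

The corresponding coefficients $\bar c_k$ of $A(S)$ are non-negative. Since $T\ge8\tau$, they are at least $3/16$ for $0\le k\le T/2$. The claim follows from
$$\mathbb E\phi(A(S))=\frac\rho2\Big(\bar c_0^2+\frac{\eta^2}{16}\sum_{k,t\ge1}\bar c_k\bar c_t\,\mathbb P(\ell_k=\ell_t)\Big).\qquad∎$$

### C.2. Proof of Theorem 4.4(b)

**Proof sketch.** A counter records the examples used. After update $T_0$, a trigger starts a chain of coordinates reserved for that record. Because of the delay, each coordinate overshoots and sets off the next. A penalty charges the chain only on examples absent from the record.

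**The first step** is the construction. By part (a), we may assume $1/T\le\eta\le1$. For a small constant $c=c(\alpha)\le1/32$, set
$$h=\eta\tau,\quad g=c\min\{1,h\}^{\frac\alpha{1-\alpha}},\quad\sigma=\frac cT,\quad b=\min\Big\{g,\frac{c^2\eta}{T^2}\Big\},\quad\chi=\frac{b\sigma\eta}T,$$
$$J=\Big\lfloor\frac{\epsilon T}{16\tau}\Big\rfloor,\quad l_0=\Big\lceil\log_2\frac{T^4}c\Big\rceil,\quad g_l=\min\Big\{\frac{2^lb}\tau,g\Big\},\quad a=\frac1{100},$$
$$\theta=\Big\lfloor\frac\tau{16}\Big\rfloor,\quad\omega=2\theta+1,\quad\gamma=c\min\Big\{J^{-\frac{1-\alpha}2},\frac1{g\sqrt J},\frac\tau{\nu T}\Big\}.$$
Then $g_l=g$ for $l\ge l_0$, $\omega\ge\tau/16$ and $4\theta+1\le\tau$. For large $C_\alpha$, we also have $J\ge2l_0$.

Let $z$ be uniform on $[8T]$. Let $\mathcal K$ be the set of non-negative integer vectors in $\mathbb R^{8T}$ with sum at most $T$, and let $\mathcal K_0$ contain those with sum $T_0$. The model is $w=(q,y)$, where $q\in\mathbb R^{8T}$ and $y=(y_{k,l})_{k\in\mathcal K_0,\,0\le l\le J}$. We start at $w_1=0$.

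Write $Q=q/(\sigma\eta)$ and $Y_{k,l}=y_{k,l}/(\eta g_l)$, and let $\bar q$ be the mean coordinate of $q$. Let $\psi(0)=0$, with $\psi'(s)$ equal to $s$ clipped to $[0,1]$. Define
$$M_z=\psi\big(\tfrac32+\sigma(\bar q-q_z)\big),$$
$$L_k=\chi\big(\langle k,Q\rangle-\tfrac12\|k\|^2\big)-b\,y_{k,0}\,\mathbb I_{[k\in\mathcal K_0]}\qquad(k\in\mathcal K),$$
$$\Psi=\sum_{k\in\mathcal K_0}\sum_{l=1}^J\eta g_l^2a\omega\;\psi\Big(\frac{Y_{k,l-1}-\theta-Y_{k,l}/a}\omega\Big),$$
$$P_z=\gamma hg^2\sum_{k\in\mathcal K_0:\,k_z=0}\ \sum_{l=l_0}^J\psi\Big(\frac{Y_{k,l}}\tau\Big).$$
Let $\Theta$ be the Moreau envelope of $\max_kL_k$ with parameter $\rho=\chi/(32b^2)\ge1/(32c)$. The loss is
$$f(\cdot;z)=M_z+\Theta+\Psi^{[3g]}+P_z^{[\gamma g\sqrt J]}.$$

The four terms are convex and non-negative. Their Lipschitz constants are at most $c$, $2b$, $3g$ and $\gamma g\sqrt J\le c$. Their smoothness constants are at most $c^2$, $32c$, $O(1/h)$ and $\gamma/h$. For the third, note that each summand of $\Psi$ is $\frac{4a+1/a}{\eta\omega}$-smooth and each coordinate occurs in at most two summands.

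Since $g^{1-\alpha}\le c^{1-\alpha}h^\alpha$, Lemma A.2 bounds the total Hölder constant by $O(c^{1-\alpha})$. The last three terms vanish at zero, and Jensen's inequality gives $\mathbb E_zM_z\ge\psi(\frac32)=F(0)$. Hence, for small $c$, the problem belongs to $\mathcal P_\alpha$, with $w^*=0$ and
$$\phi\ge\mathbb E_zP_z^{[\gamma g\sqrt J]}.\tag{C.1}$$

**The second step** reduces the dynamics to one chain. Let $k(u)$ count the occurrences of each value in $[8T]$ among the examples of the first $u-1$ updates, and put $k^*=k(T_0+1)$.

Since $\|w_u\|\le T$, the argument of $\psi$ in $M_z$ is always at least one. An update on $M_z$ therefore adds one to $Q_z$ and subtracts $1/(8T)$ from every coordinate of $Q$. Over the whole run, $\Theta$ moves $Q$ by at most $2bT/\sigma\le1/8$. Thus $\|Q(u)-k(u)\|_\infty\le1/4$, and $k(u)$ maximizes $\langle k,Q(u)\rangle-\frac12\|k\|^2$ with margin at least $1/4$.

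If $L_k(w)$ exceeds every other affine piece by $\chi/4$, then $\nabla\Theta(w)=\nabla L_k$. Indeed, moving to $w-\rho\nabla L_k$ changes each piece by at most $4\rho b^2=\chi/8$. The piece $L_k$ remains maximal there, so this is the proximal point.

A gradient evaluated at time $u\ge2$ first affects the model at time $u+\tau$. Consider the following recursion for $Y_l=Y_{k^*,l}$, with $Y_l(u)=0$ for $u\le\tau+1$:
$$Y_l(u+\tau)=Y_l(u+\tau-1)+s_l(u)-a_ls_{l+1}(u)-e_l(u).\tag{C.2}$$
Here $a_l=a(g_{l+1}/g_l)^2\le4a$, $s_0(u)=\tau\mathbb I_{[u=T_0+1]}$, $s_{J+1}=0$, and
$$s_l(u)=\psi'\Big(\frac{Y_{l-1}(u)-\theta-Y_l(u)/a}\omega\Big)\qquad(1\le l\le J).$$
The term $e_l(u)$ equals $\gamma\psi'(Y_l(u)/\tau)$ if $l\ge l_0$ and the example $z$ of update $u+\tau-1$ has $k^*_z=0$. Otherwise it is zero.

By induction on time, ASGD follows (C.2), with all other chains at zero, as long as
$$Y_0\ge0\quad\text{and at most two of }s_1,\dots,s_J\text{ are non-zero}.\tag{C.3}$$
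To see this, note that $y=0$ at time $T_0+1$. At all other times $k(u)\notin\mathcal K_0$, and $Y_0\ge0$ can only lower the competing piece $L_{k^*}$. Hence $\nabla\Theta(w_u)=\nabla L_{k(u)}$. Moreover, $\|\nabla\Psi\|\le3g$ and $\|\nabla P_z\|\le\gamma g\sqrt J$, so neither truncation has any effect.

By Markov's inequality, with probability at least $1/2$, at most $2\nu T$ updates use an index outside $\{\ell_1,\dots,\ell_{T_0}\}$. We work on this event. On it, $\sum_ue_l(u)\le\tau/16$ for every $l$.

**The third step** follows the front of the chain. For $l\ge1$, let $t_l+1$ be the first time at which $Y_{l-1}>\theta$. By (C.2), the coordinates $Y_l,\dots,Y_J$ vanish up to time $t_l+\tau$, and so do $s_{l+1}$ and $e_l$. Consequently,
$$Y_l(t_l+\tau+i)=\sum_{j=1}^i\psi'\Big(\frac{Y_{l-1}(t_l+j)-\theta}\omega\Big)\qquad(0\le i\le\tau).\tag{C.4}$$
In particular, $Y_l$ is non-decreasing up to time $t_l+2\tau$. Put $o_1=0$ and $o_l=\theta$ for $l\ge2$. We claim that
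$$Y_l(t_l+\tau+i)=i-o_l\qquad(2o_l\le i\le\tau).\tag{C.5}$$

For $l=1$, we have $t_1=T_0+\tau$ and $Y_0(t_1+j)=\tau\ge\theta+\omega$ for $1\le j\le\tau$. Thus (C.4) proves the claim.

Suppose that it holds for $l$. Then $t_{l+1}=t_l+\tau+o_l+\theta$, and $Y_l(t_{l+1}+j)=\theta+j$ for $0\le j\le\tau-o_l-\theta$. This range includes $j=\omega$. Further values $j\le\tau$ exist only if $\theta\ge1$. At those times $s_{l+1}$ has not yet affected $Y_l$, so $Y_l\ge\tau-\theta-\tau/16\ge\theta+\omega$. The summands in (C.4) for $l+1$ are therefore $\min\{1,j/\omega\}$. Their sum is $i-\theta$ for $i\ge2\theta$, which proves (C.5).

In particular, $\tau\le t_{l+1}-t_l\le2\tau$ and $t_J+2\tau\le T_0+(2J+1)\tau\le T$.

**The fourth step** shows that the chain stays raised. First, $Y_l\le2\tau$ for all $l$. This is clear for $l=0$. If it holds for $l-1$, then $s_l(u)>0$ requires $Y_l(u)<2a\tau$, and hence $Y_l(u+\tau)\le2a\tau+\tau$. The coordinate $Y_l$ increases only at such times $u+\tau$, so the bound holds for $l$.

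Next, we show by induction on $u$, simultaneously for all $l\ge1$, that
$$Y_l(u)\ge\tau/2\quad\text{and}\quad s_l(u)=0\qquad\text{whenever }u\ge t_l+2\tau.$$
The induction hypothesis gives $\sum_{u'<u}s_{l+1}(u')\le2\tau$. By (C.2) and (C.5),
$$Y_l(u)\ge\tau-\theta-8a\tau-\tau/16\ge\tau/2>2a\tau,$$
which also forces $s_l(u)=0$. Similarly, $Y_0\ge\tau-8a\tau$ after time $t_1$. Each $s_l$ with $l\ge1$ is supported in $(t_l,t_l+2\tau)$, so at most two are non-zero at once. This verifies (C.3) and shows that every $Y_l$ is always non-negative.

**The final step** evaluates the output. At least $\epsilon T/2$ updates read the model at or after time $t_J+2\tau$. The output therefore has $Y_l\ge\epsilon\tau/4$ for $1\le l\le J$, and its other chains vanish. A test example satisfies $k^*_z=0$ with probability at least $7/8$. By (C.1) and Lemma A.2,
$$\phi(A(S))\ge\frac78\,\gamma hg^2\,\frac J2\,\psi(\epsilon/4)\gtrsim\epsilon^3\min\Big\{hg^2\Big(\frac T\tau\Big)^{\frac{1+\alpha}2},\ hg\sqrt{\frac T\tau},\ \frac{hg^2}\nu\Big\}.$$
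If $h\ge1$, all three entries are $\gtrsim1$. If $h\le1$, then $hg^2\asymp h^\beta$, and the $(1+\alpha)$-th power of the second entry has the order of the first. In both cases we obtain the stated bound. ∎

## D. Consequences for Random ASGD

### D.1. Proof of Corollary 4.5

Theorem 4.4(a) gives $\mathcal E\gtrsim\min\{1,\mathcal R_0\}$. In part (b), take $\epsilon=1/\ln T$. By Jensen's inequality, $\mu_{T_0}\le\mu_T^{T_0/T}\le\mu_T^{1-2\epsilon}$. We may therefore use $\nu=\max\{\mu_T,1/T\}^{1-2\epsilon}$, for which $1/\nu\ge e^{-2}\min\{1/\mu_T,T\}$. The larger of the two lower bounds proves the left inequality. The right inequality is Theorem 4.3. ∎

### D.2. Proof of Corollary 4.6

We use the identities
$$\Big(\frac{m\sqrt N}T\Big)^\beta\frac TN=\frac{(T_1/T)^{\beta-1}}{\sqrt N},\qquad\Big(\frac{m\sqrt N}T\Big)^\beta\Big(\frac Tm\Big)^{\frac{1+\alpha}2}=\frac{(T_2/T)^{\beta(1+\alpha)/2}}{\sqrt N}.\tag{D.1}$$
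If $\zeta\le\frac\alpha{1+\alpha}$, then $T_1\lesssim N$. Otherwise, both $T_1$ and $T_2$ exceed $N$ by a positive power of $N$.

**Sufficiency.** Take $T\ge N$ and $\eta=\sqrt N/T$. The vectors in the statement satisfy $\|p\|^2\le2/m$, so $\mathcal R_0\lesssim N^{-1/2}$. By Theorem 4.3 and (D.1), $T\gtrsim T_2$ suffices for both balanced schemes.

If half of the workers have $p_j=n/T$, then $\mu_T\ge\frac N{2T}(1-\frac1T)^T\ge\frac N{8T}$. Hence $T\gtrsim T_1$ suffices. For $T=N$, this vector is uniform.

**Necessity.** Suppose that $\mathcal E=O(N^{-1/2})$. Theorem 4.4(a) gives $\eta T\gtrsim\sqrt N$ and $\eta\lesssim N^{-1/2}$, so $T\gtrsim N$. For large $N$, part (b) then applies with $\epsilon=1/2$ and gives
$$\Big(\frac{m\sqrt N}T\Big)^\beta\min\Big\{\frac1\nu,\Big(\frac Tm\Big)^{\frac{1+\alpha}2}\Big\}\lesssim\frac1{\sqrt N}.\tag{D.2}$$
For every $p$, we may take $\nu\lesssim N/T$, because $\pi(1-\pi)^{T_0}\le1/T_0$ for each of the $N$ indices. For uniform $p$ and for the cyclic order, we may take $\nu=e^{-T/(4N)}\lesssim N/T$. In every case, (D.1) and (D.2) give $T\gtrsim\min\{T_1,T_2\}$.

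If $\zeta>\frac\alpha{1+\alpha}$, this makes $T$ polynomially larger than $N$, so $e^{-T/(4N)}\le1/T$ for large $N$. For the balanced schemes, the minimum in (D.2) is then its second entry, and $T\gtrsim T_2$. ∎

## E. Proof of Theorem 5.1

**First, we smooth the two groups differently.** A fast update has delay at most $m-1$, and a slow update has delay at most $Km/2-1$. Each update overlaps at most one later update from each other worker, and none from its own. Thus a fast update overlaps at most $2m$ updates. A slow update overlaps at most $m$ slow and $Km$ fast updates.

Let $\varrho=K^{(\beta-1)/(2\beta)}\in[1,K]$. For fast $k$ and slow $t$, use $2c_kc_t\le\varrho c_k^2+c_t^2/\varrho$. Within each group, use $2c_kc_t\le c_k^2+c_t^2$. This shows that
$$\lambda_t=8\eta m\varrho\quad(t\text{ fast}),\qquad\lambda_t=8\eta mK/\varrho\quad(t\text{ slow})$$
is admissible. We have $\kappa_t\le5/4$ for fast updates and $\kappa_t\le K$ for slow ones.

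There are $M=T/K=N/4$ slow updates. Each slow worker makes $n/2$ updates, and each fast worker makes $(K-1)n/2$. Hence
$$\mathbb E\Gamma\le3KT,\qquad\Lambda\le2T(8\eta m)^\beta K^{\frac{\beta-1}2}.$$

**Second, we control the models read by slow workers.** Let $B$ be the set of fresh slow updates, and put $W_u=\mathbb E\phi(w_u)$ and $X_u=\mathbb E\phi(x_u)$. Both sequences start at a value at most one and change by at most $\eta$ per step. Given the dataset and the earlier indices, a slow update is fresh with probability at least $1/2$. Theorem 4.1 therefore gives
$$\sum_{t\text{ fast}}X_{r_t}\lesssim\frac1\eta+\eta KT+\Lambda,\qquad\sum_{t\text{ slow}}W_{r_t}\lesssim\sum_{t\text{ slow}}X_{r_t}+\Lambda+\eta T.\tag{E.1}$$

Slow updates read time $1$ exactly $m/2$ times, and read each time $jK+1$ with $1\le j\le M-m/2$ once. For such $j$, the preceding $K-1$ models are read by fast updates, which arrive by time $jK+m-1\le T$. Comparing $X_{jK+1}$ with the average over those models gives
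$$\sum_{t\text{ slow}}X_{r_t}\le\frac m2+\eta KM+\frac1{K-1}\sum_{t\text{ fast}}X_{r_t}.$$
Together with (E.1), this yields
$$\overline W:=\frac1M\sum_{t\text{ slow}}W_{r_t}\lesssim\frac1n+\eta K+\frac1{\eta T}+\frac{K\Lambda}T.$$

**Finally, we pass to the full average.** Divide the times $u\le T-Km/2$ into blocks of length $K$. Each block begins with a model read by a slow update, so these $W_u$ sum to at most $T\overline W+\eta KT$.

For the remaining times, use $W_u\le W_{u-Km/2}+\eta Km/2$. Since $4\le m\le n$, we have $T\ge Km$ and $(Km/2)^2\le KT$. It follows that $\sum_{u\le T}W_u\le2T\overline W+3\eta KT$.

The initial model is read $m$ times and every other model at most once. By convexity,
$$\mathbb E\phi(A(S))\le\frac mT+\frac1T\sum_{u\le T}W_u\lesssim\frac1{\sqrt N}+(\eta m)^\beta K^{\frac{\beta+1}2}.$$
Substituting $\eta=1/(K\sqrt N)$ gives the stated bound. ∎
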